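# A short proof that break tests reject under linearithmic and power trends

Claude

*Autonomous unpublished manuscript*

## Abstract

A test for a structural break can reject when the trend contains no break. Vera-Valdés proved this for $I(0)$ errors around a linear trend plus a positive multiple of $t\log(t)$ or of $t^\delta$, $\delta>1$. With probability approaching one, every split in the trimmed range removes at least a fixed fraction of the sum of squared residuals, so the basic sup-$F$ statistic diverges. We give a simpler proof of the full theorem by following one number: the intercept of the line fitted to the first $n$ observations. A Riemann sum shows that this intercept behaves like a negative multiple of $n^\delta$, and completing a square turns its drift into an improvement in fit. The proof uses no convexity, no derivative of the trend and no fit to the second segment, and it gives an explicit constant.

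## 1 Introduction

Segmented linear trends are widely used to ask whether the rate of global warming has changed. Beaulieu et al. [3] found no detectable recent surge with such models, while Foster and Rahmstorf [7] reported significant acceleration after adjusting for natural variability. Bennedsen and Vera-Valdés [4] later showed that estimates of the current rate depend strongly on the shape imposed on the trend. The usual test for a break at an unknown date is that of Andrews [1], and it has long been known that an estimated break can be spurious [2].

Vera-Valdés [10, Theorem 3] identified smooth acceleration as one source of such breaks. Under a linearithmic trend, or a power trend of degree greater than one, with $I(0)$ errors, the relative improvement from splitting the sample is bounded away from zero uniformly over the trimmed break dates. The proof in [10], the only one we know, compares the slopes fitted on the two segments. It reduces the improvement in fit to the gap between the slopes and uses summation by parts to express each slope as an average of increments. It then bounds the gap using convexity, the symmetry of the averaging weights, the mean value theorem and a lower bound on the second derivative. A perturbation argument restores the errors at the end.

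We show that the analysis of slopes can be dropped altogether. Changing the time scale multiplies $t^\delta$ by a constant. It does the same to $t\log(t)$, apart from adding a multiple of $t$, which has no effect on a fitted intercept. In both cases the intercept fitted to the first $n$ observations is therefore asymptotically proportional to a power of $n$. The first segment and the full sample must then have different intercepts, and this alone gives the theorem.

Following estimates over an expanding window is a classical idea, found in Brown, Durbin and Evans [5]. Comparing them with the full-sample estimate underlies the fluctuation test of Ploberger, Krämer and Kontrus [8]; see Chu and White [6] for trend regressions. Lemma 1 below is an instance of the principle that a regression sum of squares dominates each squared normalised contrast, as in Scheffé [9]. From [10] we keep the notation, the rescaling of the trend, the crude bound on the no-break sum of squares and the final passage to the $F$ statistic. Our contribution is the use of the intercept's scaling. No result from these works is assumed in the proofs.

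## 2 Methods

### 2.1 Trend specifications

The data are $C_t=h_t+\varepsilon_t$ for $t=1,\ldots,T$, where

$$
h_t=\alpha+\lambda t+\beta\,t\log(t)
\qquad\text{or}\qquad
h_t=\alpha+\lambda t+\beta\,t^\delta,\quad \delta>1. \tag{1}
$$

The parameters are fixed, and $\beta>0$. We call these the linearithmic case and the power case, and we set $\delta:=1$ in the linearithmic case.

Of the errors we require only that

$$
\max_{t\le T}|\varepsilon_t|=o_p(T^\delta). \tag{2}
$$

This covers $I(0)$ errors. The property of such errors used in [10] is $\sum_{t\le T}\varepsilon_t^2=O_p(T)$, which holds by Markov's inequality whenever the second moments are bounded. It gives $\max_{t\le T}|\varepsilon_t|=O_p(T^{1/2})$, and hence (2).

### 2.2 The break test

Fix $\tau\in(0,1/2)$, let $T\ge 2/\tau$, and let $\mathcal K_\tau$ be the set of integers $k$ with $\lfloor\tau T\rfloor\le k\le\lfloor(1-\tau)T\rfloor$. The sums of squared residuals without a break and with a break at $k$ are

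$$
S_T^0:=\min_{a,b}\sum_{t=1}^T(C_t-a-bt)^2,
$$

$$
S_T(k):=\min_{a,b}\sum_{t=1}^k(C_t-a-bt)^2+\min_{a,b}\sum_{t=k+1}^T(C_t-a-bt)^2 .
$$

The relative reduction and the $F$ statistic are

$$
\rho_T(k):=\frac{S_T^0-S_T(k)}{S_T^0},
\qquad
F_T(k):=\frac{T-4}{2}\,\frac{\rho_T(k)}{1-\rho_T(k)},
$$

with $F_T(k)=\infty$ if $\rho_T(k)=1$. The proof will show that $S_T^0>0$ with probability approaching one.

### 2.3 The expanding-window intercept

For $2\le n\le T$, let $a_n$ be the intercept of the ordinary least squares (OLS) line fitted to $C_1,\ldots,C_n$. The textbook formula for it is

$$
a_n=\sum_{t=1}^n w_{n,t}\,C_t,
\qquad
w_{n,t}:=\frac{4n+2-6t}{n(n-1)} . \tag{3}
$$

The weights satisfy

$$
\sum_{t=1}^n w_{n,t}=1,
\qquad
\sum_{t=1}^n t\,w_{n,t}=0,
\qquad
|w_{n,t}|\le\frac4n . \tag{4}
$$

The two identities follow from the formulas for $\sum t$ and $\sum t^2$. The bound holds because the weights fall linearly from $4/n$ at $t=1$ to $-2/n$ at $t=n$. These facts also verify (3): the weights extract the intercept of the fitted line and, being linear in $t$, are orthogonal to its residuals.

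## 3 Results

### 3.1 A change in the intercept improves the fit

The following inequality holds for arbitrary data.

**Lemma 1.** *For every $k\in\mathcal K_\tau$,*

$$
S_T^0-S_T(k)\ \ge\ \frac{k}{16}\,(a_k-a_T)^2 .
$$

*Proof.* Let $r_t=C_t-a_T-b_Tt$ be the full-sample OLS residuals, and put $d:=a_k-a_T$. By (3) and (4),

$$
\sum_{t=1}^k w_{k,t}\,r_t=d,
\qquad
\sum_{t=1}^k w_{k,t}^2\le\frac{16}{k}.
$$

Keep the full-sample line on the second segment, and add $\theta w_{k,t}$ to it on the first. The result is still a line on each segment, so for every real $\theta$,

$$
S_T(k)\le\sum_{t=1}^k(r_t-\theta w_{k,t})^2+\sum_{t=k+1}^T r_t^2
\le S_T^0-2\theta d+\frac{16\theta^2}{k}.
$$

Take $\theta=kd/16$. $\square$

### 3.2 Why does the test reject?

It remains to show that the intercept does change. The next statement is Theorem 3 of [10], with the constant made explicit. Put

$$
c:=\frac13\ \text{ in the linearithmic case},
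\qquad
c:=\frac{2(\delta-1)}{(\delta+1)(\delta+2)}\ \text{ in the power case},
$$

so that $c>0$ in both.

**Theorem 1.** *Let $h_t$ be either trend in (1), with $\beta>0$. Let the errors be $I(0)$ or, more generally, satisfy (2), and fix $\tau\in(0,1/2)$. Then, with probability approaching one as $T\to\infty$,*

$$
\rho_T(k)\ \ge\ \rho_\tau:=\frac{c^2\tau^3}{20}
\qquad\text{for every }k\in\mathcal K_\tau .
$$

*Moreover, $\sup_{k\in\mathcal K_\tau}F_T(k)\to_p\infty$.*

*Proof.* In the linearithmic case let $f(u):=u\log(u)$, with $f(0):=0$, and $\lambda_n:=\lambda+\beta\log(n)$. In the power case let $f(u):=u^\delta$ and $\lambda_n:=\lambda$. Then $f$ is continuous with $|f|\le1$ on $[0,1]$, and for every $n$,

$$
C_t=\lambda_nt+\beta n^\delta f(t/n)+(\alpha+\varepsilon_t). \tag{5}
$$

By (2), $\eta_T:=\max_{t\le T}|\alpha+\varepsilon_t|/(\beta T^\delta)\to_p0$. Taking $n=T$ in (5) and using $\lambda_Tt$ as a candidate line gives

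$$
S_T^0\le T\,(\beta T^\delta)^2(1+\eta_T)^2 . \tag{6}
$$

Since $nw_{n,t}=4-6t/n+O(1/n)$ uniformly in $t\le n$, convergence of Riemann sums gives

$$
c_n:=-\sum_{t=1}^n w_{n,t}f(t/n)\ \longrightarrow\ \int_0^1(6u-4)f(u)\,du=c .
$$

Indeed, the integral is $-\frac69+\frac44$ in the linearithmic case and $\frac{6}{\delta+2}-\frac{4}{\delta+1}$ in the power case.

Now substitute (5) into (3). By (4), the term $\lambda_nt$ contributes nothing, and the term $\alpha+\varepsilon_t$ contributes at most $4\beta T^\delta\eta_T$ in absolute value. The remaining term contributes $-\beta c_nn^\delta$. Hence, for $\lfloor\tau T\rfloor\le n\le T$,

$$
\left|\frac{a_n}{\beta T^\delta}+c\Big(\frac nT\Big)^{\delta}\right|
\ \le\ \gamma_T:=4\eta_T+\sup_{m\ge\lfloor\tau T\rfloor}|c_m-c|\ \to_p\ 0 . \tag{7}
$$

Every $k\in\mathcal K_\tau$ has $(k/T)^\delta\le k/T\le1-\tau$. Applying (7) at $n=k$ and at $n=T$ therefore gives

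$$
a_k-a_T\ \ge\ \beta T^\delta\,(c\tau-2\gamma_T).
$$

The event $2\gamma_T<c\tau$ has probability approaching one. On this event, Lemma 1 shows that $S_T^0>0$ and, together with (6), that

$$
\min_{k\in\mathcal K_\tau}\rho_T(k)\ \ge\
\frac{\lfloor\tau T\rfloor}{16\,T}\left(\frac{c\tau-2\gamma_T}{1+\eta_T}\right)^2 .
$$

The right-hand side converges in probability to $c^2\tau^3/16>\rho_\tau$, which proves the first claim. The second follows because $F_T(k)\ge\frac{T-4}{2}\rho_T(k)$. $\square$

## 4 Discussion and implications

The proof rests on the relation $a_n\approx-c\beta n^\delta$ in (7). A line fitted to either trend starts below it, by an amount that grows with the length of the window. The full-sample line therefore starts too low for the first segment, and the break model gains by correcting this.

Working with the intercept also settles the technical points at little cost. Uniformity over break dates follows from the convergence of the single numerical sequence $c_n$. The errors are controlled by the bound $\sum_t|w_{n,t}|\le4$, so their dependence plays no role. The two trend families differ only in the value of one elementary integral.

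The argument relies on the scaling identity (5), and we make no claim for general convex trends. Like the theorem in [10], it concerns the basic $F$ statistic, without covariates or a correction for autocorrelation. We have not optimised $\rho_\tau$. The Supplementary Material, which is not needed for Theorem 1, shows that (7) also gives the conclusion, with a smaller constant, when the two fitted segments are required to meet.

## Supplementary Material

### What if the segments must meet?

Applied work often requires the broken trend to be continuous. Writing $x_+:=\max\{x,0\}$, the sum of squared residuals of that model is

$$
J_T(k):=\min_{a,b,\theta}\sum_{t=1}^T\big(C_t-a-bt-\theta(k-t)_+\big)^2 .
$$

Since $J_T(k)\ge S_T(k)$, Theorem 1 does not bound its improvement in fit from below. However, up to a linear function, $(k-t)_+$ is a positive combination of the intercept weights, so (7) applies again.

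**Theorem 2.** *Under the assumptions of Theorem 1, with probability approaching one,*

$$
\frac{S_T^0-J_T(k)}{S_T^0}\ \ge\ \frac{c^2\tau^7}{20}
\qquad\text{for every }k\in\mathcal K_\tau .
$$

*Proof.* For $n\ge2$ put $H_{n,t}:=(n-t)_+/\big((n-1)n(n+1)\big)$, and set $w_{n,t}:=0$ for $t>n$. The identity $(n-t)(n+2)-(n+1-t)(n-1)=2n+1-3t$ gives

$$
H_{n,t}-H_{n+1,t}=\frac{w_{n,t}}{2(n+1)(n+2)}
$$

for $t\le n$, and both sides vanish for $t>n$.

Let $r_t$ again be the full-sample residuals, so that $\sum_t w_{n,t}r_t=a_n-a_T$. Since $H_{T,t}$ is linear over $1\le t\le T$, we also have $\sum_tH_{T,t}r_t=0$. Telescoping yields

$$
D_k:=\sum_{t=1}^TH_{k,t}\,r_t=\sum_{n=k}^{T-1}\frac{a_n-a_T}{2(n+1)(n+2)} .
$$

For $k\in\mathcal K_\tau$, (7) bounds each numerator below by $\beta T^\delta\big(c(T-n)/T-2\gamma_T\big)$. Use $(n+1)(n+2)\le T(T+1)$ for the main term and $\sum_{n\ge k}1/((n+1)(n+2))=1/(k+1)$ for the error term. Since $T-k\ge\tau T$ and $k+1>\tau T$, this gives

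$$
\frac{D_k}{\beta T^\delta}
\ \ge\ \frac{c\,(T-k)(T-k+1)}{4T^2(T+1)}-\frac{\gamma_T}{k+1}
\ \ge\ \frac1T\left(\frac{c\tau^2}{4}-\frac{\gamma_T}{\tau}\right).
$$

We have $0\le H_{k,t}\le k^{-2}$, with $H_{k,t}=0$ for $t\ge k$, so $\sum_tH_{k,t}^2\le k^{-3}$. Adding $k^3D_kH_{k,t}$ to the full-sample line and expanding the square, as in Lemma 1, gives $S_T^0-J_T(k)\ge k^3D_k^2$.

The event $\gamma_T<c\tau^3/4$ has probability approaching one. On it, (6) yields

$$
\min_{k\in\mathcal K_\tau}\frac{S_T^0-J_T(k)}{S_T^0}
\ \ge\ \left(\frac{\lfloor\tau T\rfloor}{T}\right)^3
\left(\frac{c\tau^2/4-\gamma_T/\tau}{1+\eta_T}\right)^2 .
$$

The right-hand side converges in probability to $c^2\tau^7/16>c^2\tau^7/20$. $\square$
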